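# Online Min-max Problems without Convexity or Concavity: Competing with First-order Nash Equilibria of Smooth Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash equilibrium (NE) regret compares the payoff accumulated in an online min-max problem with the equilibrium payoff of the cumulative game. Its theory has relied on convex-concave structure. For nonconvex problems it has been replaced by local regret, which measures stationarity and ignores the payoff. We show that both goals can be met together for all smooth zero-sum games on a product of compact convex sets, given full information and shared randomness.

We first construct a value for such games. It is 1-Lipschitz in the payoff function and is always the payoff of a pure first-order NE. We then give an algorithm whose cumulative payoff stays within $\tilde O(\sqrt{dt})$ of this value in dimension $d$. Its play at round $t$ is also an $\tilde O(\sqrt{d/t})$-approximate first-order NE of the average game so far. On Euclidean balls we determine the whole trade-off between payoff regret and stationarity, up to constants when $d\ge\log T$. The guarantees are information-theoretic: sublinear payoff regret requires exponentially many rounds or gradient queries in $d$.

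## 1 Introduction

In an online min-max problem, two players choose $(x_t,y_t)$ before the environment reveals a payoff function $f_t$. Rivera et al. (2018) and Cardoso et al. (2019) asked the players to earn what they would have earned at an equilibrium of the cumulative game. They measured this by the NE-regret

$$\Big|\sum_{t=1}^T f_t(x_t,y_t)-\min_x\max_y\sum_{t=1}^T f_t(x,y)\Big|, \tag{1}$$

which can be made sublinear for convex-concave payoffs.

Games between neural networks are not convex-concave. Huang, Cheng, Liang and Huang (2023) took up the nonconvex-strongly-concave case. They set (1) aside because its comparator is intractable, and instead required each play to be nearly stationary for an average of recent payoffs. This leaves open whether players who follow local equilibria can also earn an equilibrium payoff. It also leaves open what happens when **neither convexity nor concavity** holds. Two difficulties stand in the way.

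First, *is there an equilibrium payoff that can be followed?* Local equilibria appear and vanish as the game changes, whereas accumulated payoff moves only a little in each round. None of the classical values of a game has to be the payoff of a local equilibrium.

Second, *can it be followed by equilibrium play?* Even if the target payoff moves slowly, the equilibrium that attains it can jump in every round, and an adversary can exploit the jumps.

### 1.1 Our contributions

All positive results assume smooth bounded payoffs, a product of compact convex sets, full information and shared randomness. "Local NE" always means first-order NE.

- We define a **local value** for every zero-sum game. It is 1-Lipschitz, is attained at a pure local NE, and satisfies a mean value theorem (Theorem 1).
- We give an algorithm, FFE, whose payoff is within $\tilde O(\sqrt{dT})$ of an exact local NE payoff of the cumulative game. Its squared stationarity errors for the running averages sum to $\tilde O(d)$ (Theorem 2). For nonconvex-concave payoffs, this bounds the original NE-regret (1).
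- On Euclidean balls, allow the plays an average stationarity error $B\ge1$ for the unnormalized cumulative games. The optimal payoff regret is then $\tilde\Theta(\min\{T,\sqrt{dT}+dT/B\})$ (Theorem 3 and Corollary 1).
- Competing with the nearest local NE forces an algorithm to compete with the global min-max value in the strongly concave case (Theorem 4). It also requires exponentially many rounds or queries (Proposition 1).
- Among multiplayer classes defined by linear relations between utilities, sublinear payoff regret is possible exactly when all utilities are multiples of one function (Theorem 5).

To our knowledge, these are the first sublinear regret bounds against equilibrium payoffs for general smooth nonconvex-concave or nonconvex-nonconcave sequences.

### 1.2 Related Work

**Online Min-max Optimization.** Besides the works above, Zhang et al. (2022) study dynamic NE-regret in matrix games. Vyas & Bullins (2026) study cumulative saddle points under curvature assumptions. Meng & Liu (2023) point out that (1) can be small through cancellation while every play is far from equilibrium. Our stationarity guarantee excludes this.

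**Nonconvex Learning and Games.** Local regret is due to Hazan et al. (2017). For minimization, global regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ is attainable with sampling or optimization oracles (Krichene et al., 2015; Suggala & Netrapalli, 2020). There the global minimum is automatically a stationary value that depends continuously on the losses. In games, even finding one local NE takes exponentially many queries (Bernasconi et al., 2026).

**Sources of the Techniques.** Obtaining a critical value as a minimax level over a family closed under deformation is classical (Rabinowitz, 1978). The continuity of such levels underlies graph selectors in symplectic topology (Chaperon, 1991; Viterbo, 1992). Differentiating them in a parameter recalls Struwe (1988). Theorem 1 adapts these ideas to constrained games, whose boundary equilibria need not be critical points.

Our randomized forecasts follow Blackwell's approachability argument, in the forms used by Bernstein & Shimkin (2015) and Lee et al. (2022), combined with standard chaining. The first phase of our lower bound is the block construction of Ben-David et al. (2009).

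### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^k$ for the unit ball of $\mathbb R^k$, $\mathcal P$ for projection and $N_{\mathcal Z}(z)$ for the normal cone. For a function on $\mathcal Z$, let $\|f\|_\infty=\max_{\mathcal Z}|f|$ and $\|f\|_*=\max_{z\in\mathcal Z}\|(f(z),\nabla f(z))\|$. The symbols $c,C$ denote positive universal constants that may change between occurrences.

## 2 Problem Setup

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $d=m+n\ge1$. The $x$-player minimizes and the $y$-player maximizes. A *smooth game* is a function on $\mathcal Z$ with Lipschitz gradient, extended continuously to the boundary.

**Assumption 1** (Domains). *$\mathcal X\subseteq\mathbb B^m$ and $\mathcal Y\subseteq\mathbb B^n$ are compact and convex with nonempty interior. Dimension zero, meaning a single point, is allowed.*

**Assumption 2** (Payoffs). *Each $f_t$ belongs to the class $\mathcal F$ of smooth games with $|f|\le1$, $\|\nabla f\|\le1$ and 1-Lipschitz gradient.*

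Both assumptions hold throughout. At round $t$ the players jointly draw $z_t=(x_t,y_t)$ and then observe the function $f_t$. The environment may choose $f_t$ using earlier rounds, but not the current draw. Write

$$S_t=\sum_{s\le t}f_s,\qquad P_t=\sum_{s\le t}f_s(z_s).$$

Unlike Huang et al. (2023), we take $\mathcal X$ compact and assume no concavity.

**Motivating Application.** Their example is a GAN trained on drifting data, with a single-layer discriminator to ensure concavity. Our assumptions allow both networks to be deep, provided the loss is smooth and the weights are bounded.

## 3 What Should the Players Compete With?

### 3.1 Payoff Regret and Stationarity

The *residual* of $z$ in a smooth game $f$ is

$$\rho(f,z)=\min_{\nu\in N_{\mathcal Z}(z)}\big\|(\nabla_xf(z),-\nabla_yf(z))+\nu\big\|.$$

In the interior of $\mathcal Z$ it equals the gradient norm. We call $z$ a *local NE* if $\rho(f,z)=0$.

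**Definition 1** (Payoff regret and residual of play).

$$\mathfrak N(t)=\inf\big\{|P_t-S_t(z)|:\ \rho(S_t,z)=0\big\},\qquad \rho_t=\rho(S_t,z_t).$$

**Why These Two Quantities?** For convex-concave games every local NE is a saddle point, so $\mathfrak N(T)$ is exactly (1). The residual controls the criterion of Huang et al. Suppose $F=S_t/t$ is $\mu$-strongly concave in $y$, and let $\Phi=\max_yF(\cdot,y)$. Then $y_t$ is within $\rho_t/(\mu t)$ of the best response to $x_t$. Hence

$$\mathrm{dist}\big(0,\nabla\Phi(x_t)+N_{\mathcal X}(x_t)\big)\le(1+1/\mu)\,\rho_t/t .$$

**Why a Growing Window?** Payoffs cannot match equilibrium payoffs on all sliding windows of size $w$, even with foresight. On $\mathcal X=[-1,1]$, take four blocks of $w/2$ rounds with payoffs $0,x,-x,0$. Let $a,b$ be the payoffs earned in the two middle blocks. The three aligned windows have errors $|a+w/2|$, $|a+b|$ and $|b+w/2|$, which sum to at least $w$.

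**Why Not a Classical Value?** Consider $f=(x_1-y_1)^2-2(x_2-y_2)^2$ with all coordinates in $[-1,1]$, up to rescaling. Its min-max, mixed and max-min values are $1$, $-1$ and $-2$. Every local NE has $x=y$ and payoff $0$.

### 3.2 The Local Value of a Game

We let the maximizer commit to a continuous, possibly implicit, reaction to $x$.

**Definition 2** (Local value). *A* rule *$R=(\mathcal W,h,\omega)$ consists of a nonempty compact convex subset $\mathcal W$ of a Euclidean space and continuous maps $h:\mathcal W\to\mathcal Y$ and $\omega:\mathcal X\times\mathcal W\to\mathcal W$. Its outcomes are*

$$O(R)=\{(x,h(\zeta)):\ x\in\mathcal X,\ \zeta\in\mathcal W,\ \omega(x,\zeta)=\zeta\}.$$

*The local value is $\mathrm{val}(f)=\sup_R\min_{O(R)}f$. We write $\mathcal E(f)$ for the set of local NE $z$ of $f$ with $f(z)=\mathrm{val}(f)$.*

The set $O(R)$ is compact. By Brouwer's theorem, it contains a point with first component $x$ for every $x\in\mathcal X$.

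**Theorem 1** (Local minimax theorem). *Let $f,g$ be smooth games.*

*(a) $|\mathrm{val}(f)-\mathrm{val}(g)|\le\|f-g\|_\infty$. Moreover, $\max_y\min_xf\le\mathrm{val}(f)\le\min_x\max_yf$, with equality on the right if $f$ is concave in $y$.*

*(b) $\mathcal E(f)$ is nonempty.*

*(c) There are $\theta_\pm\in[0,1]$ and $z_\pm\in\mathcal E(f+\theta_\pm g)$ such that*

$$g(z_-)\le\mathrm{val}(f+g)-\mathrm{val}(f)\le g(z_+).$$

Part (c) says that players who knew the next payoff $g$ could earn the change in value, in expectation, by mixing two equilibria.

## 4 FFE: Follow the Forecast Equilibrium

### 4.1 Proposed Algorithm

FFE forecasts the entire next payoff function and plays an exact equilibrium of a game built from its forecasts. The function $E_t$ records the forecast error. A fraction $1/K$ of this error is corrected in each round.

---

**Algorithm 1** Follow the Forecast Equilibrium (FFE)

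**Input:** horizon $T$, memory $K\in[1,T]$, confidence $\delta\in(0,1)$. Set $S_0=E_0=0$.

For $t=1,\dots,T$:

1. Set $A_t=S_{t-1}-(1-1/K)E_{t-1}$ and $\Delta_t(g)=\mathrm{val}(A_t+g)-\mathrm{val}(A_t)$.
2. Call $(g,z)$ a *move* if $g\in\mathcal F$ and $z\in\mathcal E(A_t+\theta g)$ for some $\theta\in[0,1]$.
3. Draw $(g_t,z_t)$ from a finitely supported distribution on moves that satisfies (2).
4. Play $z_t$, observe $f_t$, and set $E_t=(1-1/K)E_{t-1}+f_t-g_t$.

---

*Hedging Condition.* The distribution in step 3 must satisfy

$$\mathbb E_{(g,z)}\big[\Lambda_t(f-g)+\beta_t\,(f(z)-\Delta_t(g))\big]\le 1/T\qquad\text{for all }f\in\mathcal F. \tag{2}$$

Here $\beta_t$ is a real number and $\Lambda_t$ is a finite linear combination of evaluations of a function and its gradient. Both come from exponential weights on past errors. Appendix B.1 defines them and proves that (2) is always feasible.

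### 4.2 Theoretical Guarantees

**Theorem 2** (Payoff regret with equilibrium play). *Let $\bar d=d+\log(T/\delta)$ and $K_t=\min\{t,K\}$. With probability at least $1-\delta$, FFE satisfies, for all $t\le T$,*

$$\mathfrak N(t)\le|P_t-\mathrm{val}(S_t)|\le C\,t\sqrt{\bar d/K_t},\qquad \rho_t+|S_t(z_t)-\mathrm{val}(S_t)|\le C\sqrt{\bar dK_t}.$$

With $K=T$, both bounds are $C\sqrt{\bar dt}$. Consequently

$$\sum_{t\le T}\rho(S_t/t,z_t)^2\le C\bar d\log(eT),\qquad |P_t-S_t(z_t)|\le C\sqrt{\bar dt}.$$

So the players are always at an approximate equilibrium of the average game so far. They have also earned nearly what that point would have earned from the start. If the payoffs are concave in $y$, Theorem 1(a) shows that the NE-regret (1) is at most $C\sqrt{\bar dT}$.

We say that an algorithm has *residual budget* $B\in[1,\infty]$ if $\mathbb E\,\frac1T\sum_t\rho_t\le B$ on every fixed sequence.

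**Theorem 3** (Lower bound). *Let $\mathcal X=\mathbb B^m$, $m\ge1$ and $T\ge3$. For every algorithm with residual budget $B$, there is a fixed sequence of payoffs, independent of $y$, on which*

$$\mathbb E\,\mathfrak N(T)\ge c\min\{T,\ \sqrt{mT}+mT/B\}.$$

**Corollary 1** (Optimal trade-off). *Let $\mathcal Z=\mathbb B^m\times\mathbb B^n$, $T\ge3$ and $d'=d+\log T$. The minimax expected payoff regret $\mathfrak N^*$ under residual budget $B$ satisfies*

$$c\min\{T,\sqrt{dT}+dT/B\}\le\mathfrak N^*\le C\min\{T,\sqrt{d'T}+d'T/B\}.$$

**The Price of Optimal Local Regret.** With window $w=T$, the averaged function of Huang et al. is $S_t/T$. Their optimal rate $O(T/w^2)$ therefore corresponds to $B=O(1)$. On the ball, with $\rho$ in place of the gradient norm, Theorem 3 shows that this much stationarity forces linear payoff regret.

**Local Comparators Force Global Ones.** Definition 1 lets the players compare with whichever local NE suits them. In the strongly concave setting, this freedom does not help.

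**Theorem 4** (Rigidity). *Suppose an algorithm has $\mathbb E\,\mathfrak N(T)\le R$ on every fixed sequence that is concave in $y$. Let $\mu\in(0,1]$ and $t\le\mu T/3$. Then, for all fixed $f_1,\dots,f_t$ that are $\mu$-strongly concave in $y$,*

$$\mathbb E\,\big|P_t-\min_x\max_yS_t\big|\le2R.$$

## 5 More Players and Limited Queries

Let $N$ players have compact convex action sets, each of positive dimension and with nonempty interior, whose product lies in $\mathbb B^d$. Fix a linear subspace $\mathcal U\subseteq\mathbb R^N$. A *$\mathcal U$-game* is a vector of utilities that takes values in $\mathcal U$ and whose coordinates satisfy Assumption 2. Payoff regret is now the distance from the accumulated utility vector to the set of utility vectors at first-order NE of the cumulative game.

**Theorem 5** (Dichotomy). *If $\dim\mathcal U\le1$, expected payoff regret $C\sqrt{N(d+\log T)T}$ is attainable on all sequences of $\mathcal U$-games. If $\dim\mathcal U\ge2$, every algorithm has worst-case expected payoff regret $\Omega(T)$, with a constant depending on $\mathcal U$ and the action sets.*

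The guarantee thus extends to two opposing teams. It fails for two-player general-sum games and for three-player zero-sum games.

We make no claim about the running time of FFE. The next result shows that no algorithm with its guarantee can be query-efficient.

**Proposition 1** (Query lower bound). *Let $\mathcal X=\mathbb B^m$ and $T\ge2$. Suppose an algorithm accesses the revealed payoffs through at most $Q$ value and gradient queries in total, where $Q+T\le2^{m-1}$. Then $\mathbb E\,\mathfrak N(T)\ge cT$ on some sequence independent of $y$.*

## 6 Proof Overview

### 6.1 Key Ideas for Theorem 1

Any rule can be improved. The maximizer imagines that $x$ has taken a descent step, applies the old rule to that point, and then takes an ascent step. This raises every outcome above the old guarantee by an amount proportional to the squared length of the two steps. For a nearly optimal rule, both steps must be short at some outcome, which gives an approximate equilibrium.

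### 6.2 Key Ideas for Theorem 2

If $f_t$ were known, the forecast $g=f_t$ and Theorem 1(c) would make the expression in (2) nonpositive. Since the expression is affine in $f$, randomization removes the need to know $f_t$. The increments $\Delta_t(g_t)$ then telescope, up to the corrections $E_t/K$. The argument needs neither stability of the equilibria nor differentiability of the value.

### 6.3 Key Ideas for Theorem 3

Noise makes one unpredictable point better than the players' own payoff. The environment builds a quadratic bowl around that point and then removes it, leaving a constant function, and the cycle repeats. The players can recover their loss only by standing on the slope of the bowl as it is removed. Doing so creates a large residual.

## 7 Conclusions

In smooth zero-sum games on compact convex product sets, players can earn a first-order equilibrium payoff while playing approximate first-order equilibria, without convexity or concavity. On balls, the optimal rates match those of nonconvex minimization up to an additive $\log T$ in the dimension. Independent randomization and efficient implementations for structured nonconvex classes remain open.

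# Appendices

## A Proofs for Section 3

### A.1 Technical Lemmas

For a game $f$ with $L$-Lipschitz gradient, $L>0$, define

$$\Gamma_f(x,y)=\big(\mathcal P_{\mathcal X}(x-\nabla_xf(x,y)/L),\ \mathcal P_{\mathcal Y}(y+\nabla_yf(x,y)/L)\big).$$

Its fixed points are exactly the local NE of $f$.

**Lemma A.1.** *For every rule $R$ there is a rule $R'$ with the following property. For each $z'\in O(R')$ there is $z\in\mathcal Z$ such that, with $r=\|\Gamma_f(z)-z\|$,*

$$\|z-z'\|\le r,\qquad f(z')\ge\min_{O(R)}f+\tfrac L2r^2.$$

*Proof.* Let $R=(\mathcal W,h,\omega)$. Set $\mathcal W'=\mathcal W\times\mathcal Y$ and $h'(\zeta,y')=y'$, and define

$$\omega'(x,(\zeta,y'))=(\omega(x^+,\zeta),\,y^+),\qquad\text{where }(x^+,y^+)=\Gamma_f(x,h(\zeta)).$$

These maps are continuous. Let $z'=(x,y')$ be an outcome with state $(\zeta,y')$, and put $y=h(\zeta)$ and $z=(x,y)$. The fixed-point condition gives $y'=y^+$ and $\omega(x^+,\zeta)=\zeta$. Thus $\|z-z'\|\le r$ and $(x^+,y)\in O(R)$.

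The descent lemma for projected gradient steps gives

$$f(x,y^+)\ge f(x,y)+\tfrac L2\|y^+-y\|^2,\qquad f(x,y)\ge f(x^+,y)+\tfrac L2\|x^+-x\|^2.$$

Combining the two inequalities proves the claim. ∎

**Lemma A.2.** *For smooth games $f,g$, there is $\bar z\in\mathcal E(f)$ with*

$$g(\bar z)\ge\limsup_{s\downarrow0}\frac{\mathrm{val}(f+sg)-\mathrm{val}(f)}s.$$

*Proof.* By its definition, $\mathrm{val}$ is 1-Lipschitz for $\|\cdot\|_\infty$. Fix $L$ valid for all $f+sg$ with $0\le s\le1$. Let $s\downarrow0$ along a sequence that attains the limsup.

Choose a rule $R$ with $\min_{O(R)}(f+sg)\ge\mathrm{val}(f+sg)-s^2$. Apply Lemma A.1 to $f+sg$ to obtain $R'$. By the definition of $\mathrm{val}(f)$, some $z'_s\in O(R')$ has $f(z_s')\le\mathrm{val}(f)$. With $z_s,r_s$ given by that lemma,

$$\mathrm{val}(f+sg)-s^2+\tfrac L2r_s^2\le f(z_s')+sg(z_s')\le\mathrm{val}(f)+sg(z_s'). \tag{3}$$

Since $\mathrm{val}(f+sg)\to\mathrm{val}(f)$, it follows that $r_s\to0$ and $f(z'_s)\to\mathrm{val}(f)$.

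Along a subsequence, $z_s$ and $z_s'$ converge to a common limit $\bar z$. By continuity, $\Gamma_f(\bar z)=\bar z$, so $\bar z\in\mathcal E(f)$. Finally, (3) gives $g(z_s')\ge(\mathrm{val}(f+sg)-\mathrm{val}(f))/s-s$, and we pass to the limit. ∎

### A.2 Proof of Theorem 1

(a) The Lipschitz bound was noted above. A rule with constant $h=y$ has outcome set $\mathcal X\times\{y\}$, which gives the lower bound. Every rule has an outcome above each $x$, which gives the upper bound.

If $f$ is concave in $y$, then $b(x)=\arg\max_y\{f(x,y)-\epsilon\|y\|^2\}$ is unique and continuous in $x$ for each $\epsilon>0$. The rule $\mathcal W=\mathcal Y$, $h=\mathrm{id}$, $\omega(x,\zeta)=b(x)$ guarantees $\min_x\max_yf-\epsilon$. Let $\epsilon\downarrow0$.

(b) Apply Lemma A.2 with $g=0$.

(c) The function $\psi(\theta)=\mathrm{val}(f+\theta g)$ is Lipschitz, so $\psi(1)-\psi(0)=\int_0^1\psi'$. Hence there are points of differentiability $\theta_\pm\in(0,1)$ with

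$$\psi'(\theta_-)\le\psi(1)-\psi(0)\le\psi'(\theta_+).$$

Lemma A.2 applied to $(f+\theta_+g,\ g)$ gives $z_+$ with $g(z_+)\ge\psi'(\theta_+)$. Applied to $(f+\theta_-g,\ -g)$, it gives $z_-$ with $g(z_-)\le\psi'(\theta_-)$. ∎

## B Proofs for Section 4

### B.1 The Hedging Condition

We use a finite family of *tests*. Test $i$ has a prior weight $\pi_i$. In round $t$ it has an increment $\xi_{i,t}$, which depends on the move $(g,z)$ and the payoff $f$, and a deterministic bound $c_{i,t}\ge|\xi_{i,t}|$. Each test has an end time $\tau\le T$, after which $\xi_{i,t}=c_{i,t}=0$.

**Payoff tests.** For each $\tau\le T$ and each sign, take

$$\xi_{i,t}=\pm(f(z)-\Delta_t(g)),\qquad c_{i,t}=2,\qquad\pi_i=\frac1{4T}.$$

The bound holds because $|\Delta_t(g)|\le\|g\|_\infty\le1$.

**Forecast tests.** Let $U=\mathcal Z\times\mathbb B^{d+1}\subseteq2\mathbb B^{2d+1}$. For $u=(z,v)\in U$, put $\phi_u(f)=\langle v,(f(z),\nabla f(z))\rangle$. Then $\|f\|_*=\max_u\phi_u(f)$, and

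$$|\phi_u(f)-\phi_{u'}(f)|\le2\|u-u'\|\qquad\text{for }f\in\mathcal F. \tag{4}$$

Let $U_0$ consist of one point with $v=0$. For $1\le j\le J=\lceil\log_2T\rceil+1$, let $U_j\subseteq U$ be a $2^{2-j}$-net of size at most $(1+2^j)^{2d+1}\le4^{3dj}$. Give each $u\in U_j$ a parent $u'\in U_{j-1}$ within distance $2^{3-j}$. For each $\tau$, $j$ and $u\in U_j$, take

$$\xi_{i,t}=(1-\tfrac1K)^{\tau-t}(\phi_u-\phi_{u'})(f-g),\qquad c_{i,t}=(1-\tfrac1K)^{\tau-t}2^{5-j},\qquad\pi_i=\frac{2^{-j}}{2T|U_j|},$$

with the convention $0^0=1$.

**Weights.** The prior weights sum to at most 1. Put $V_i=\sum_tc_{i,t}^2$, $L_i=\log(2/(\delta\pi_i))$ and $\eta_i=\sqrt{2L_i/V_i}$. Using the realized increments, define

$$M_{i,t}=\pi_i\prod_{s\le t}\frac{e^{\eta_i\xi_{i,s}}}{\cosh(\eta_ic_{i,s})},\qquad q_{i,t}=M_{i,t-1}\frac{\tanh(\eta_ic_{i,t})}{c_{i,t}},$$

where $q_{i,t}=0$ if $c_{i,t}=0$. Collecting the two kinds of tests defines $\Lambda_t$ and $\beta_t$:

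$$\sum_iq_{i,t}\xi_{i,t}=\Lambda_t(f-g)+\beta_t(f(z)-\Delta_t(g)). \tag{5}$$

**Lemma B.1.** *Condition (2) is feasible in every round.*

*Proof.* Write $G(a,f)$ for (5) at the move $a=(g,z)$. It is affine in $f$. It is also Lipschitz in $f$ for $\|\cdot\|_*$, with a constant $\gamma$ independent of $a$.

For every $f\in\mathcal F$, some move $a_f$ has $G(a_f,f)\le0$. Indeed, take $g=f$ and apply Theorem 1(c) to the pair $(A_t,f)$. Choose $z_-$ if $\beta_t\ge0$ and $z_+$ otherwise.

The class $\mathcal F$ is convex. By Arzelà–Ascoli, it has a finite $\epsilon$-net $f^1,\dots,f^k\in\mathcal F$ for $\|\cdot\|_*$. Consider the matrix with entries $G(a_{f^i},f^j)$. Any mixture of columns corresponds to some $\bar f\in\mathcal F$, which is within $\epsilon$ of some $f^i$. Row $i$ then gives at most $\gamma\epsilon$.

By von Neumann's theorem, some mixture of rows gives at most $\gamma\epsilon$ against every column. It therefore gives at most $2\gamma\epsilon$ against every $f\in\mathcal F$. Take $\epsilon$ small enough. ∎

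**Lemma B.2.** *With probability at least $1-\delta$, for all $\tau\le T$,*

$$\Big|P_\tau-\sum_{t\le\tau}\Delta_t(g_t)\Big|\le C\sqrt{\bar d\tau},\qquad\|E_\tau\|_*\le C\sqrt{\bar dK_\tau}.$$

*Proof.* For $|\xi|\le b$, convexity gives $e^{\eta\xi}\le\cosh(\eta b)+(\xi/b)\sinh(\eta b)$. Hence $M_{i,t}\le M_{i,t-1}+q_{i,t}\xi_{i,t}$. By (2), the expectation of $\sum_iM_{i,t}$ grows by at most $1/T$ per round, so it is at most 2 at time $T$.

By Markov's inequality, with probability at least $1-\delta$ we have $M_{i,T}\le2/\delta$ for all $i$. Since $\log\cosh b\le b^2/2$, on this event

$$\sum_t\xi_{i,t}\le L_i/\eta_i+\eta_iV_i/2=\sqrt{2V_iL_i}\qquad\text{for all }i.$$

Payoff tests have $V_i=4\tau$ and $L_i\le C\bar d$. This proves the first claim.

A forecast test at level $j$ has $V_i\le4^{5-j}K_\tau$ and $L_i\le Cj\bar d$. Its increments sum to $(\phi_u-\phi_{u'})(E_\tau)$. Given any $u\in U$, move to a nearest point of $U_J$, which is within $2/T$. By (4), this changes $\phi_u(E_\tau)$ by at most $8$. Then follow parents to $U_0$, where $\phi=0$. We obtain

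$$\|E_\tau\|_*\le8+C\sum_{j\ge1}2^{-j}\sqrt{j\bar dK_\tau}\le C\sqrt{\bar dK_\tau}.\qquad∎$$

### B.2 Proof of Theorem 2

Work on the event of Lemma B.2. The updates give

$$A_1=0,\qquad A_t+g_t=S_t-E_t,\qquad A_{t+1}=A_t+g_t+E_t/K.$$

Since $\mathrm{val}(0)=0$,

$$\sum_{s\le t}\Delta_s(g_s)=\mathrm{val}(S_t-E_t)+\sum_{s<t}\big[\mathrm{val}(A_s+g_s)-\mathrm{val}(A_{s+1})\big].$$

Theorem 1(a) and Lemma B.2 now give

$$|P_t-\mathrm{val}(S_t)|\le C\sqrt{\bar dt}+\|E_t\|_*+\frac1K\sum_{s<t}\|E_s\|_*\le Ct\sqrt{\bar d/K_t}.$$

By Theorem 1(b), the left side is at least $\mathfrak N(t)$.

Next, $z_t\in\mathcal E(G_t)$ for a game $G_t=S_t-E_t-(1-\theta)g_t$ with $\theta\in[0,1]$. Put $\epsilon_t=\|S_t-G_t\|_*\le\|E_t\|_*+2$. Since $\rho(G_t,z_t)=0$, we have $\rho_t\le\epsilon_t$. Since $G_t(z_t)=\mathrm{val}(G_t)$, we have $|S_t(z_t)-\mathrm{val}(S_t)|\le2\epsilon_t$. Lemma B.2 completes the proof. ∎

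### B.3 Proof of Theorem 3

**Bumps.** Let $D=\min\{m,\lfloor T/3\rfloor\}$ and $a=1/200$. By a volume argument, $\mathbb B^m$ contains $2^m$ points at pairwise distance at least $1/2$. Label $2^D$ of them $p_\sigma$, for $\sigma\in\{\pm1\}^D$. Define

$$b_\sigma(x)=(1-16\|x-p_\sigma\|^2)_+^2,\qquad\chi_j=\sum_\sigma\sigma_jb_\sigma.$$

The bumps are nonzero on disjoint sets. Any combination of them with coefficients in $[-1,1]$ is bounded by 1 in absolute value. Its gradient has norm at most 16 and is 128-Lipschitz.

**Bowls.** If $S=\text{const}+\kappa\|x-p\|^2$ with $\kappa\ge0$ and $p\in\mathcal X$, then

$$\rho(S,z)\ge2\kappa\|x-p\|\ge\kappa\|x-p\|^2. \tag{6}$$

To see this, pair the vector defining $\rho$ with $(x-p,0)$. Every $\nu\in N_{\mathcal Z}(z)$ has nonnegative inner product with that vector. In particular, the only local NE payoff of $S$ is its constant term.

**One cycle.** Fix an integer $k\ge1$ and let $\ell=Dk$. A cycle has three phases of $\ell$ rounds each.

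*Phase 1.* For each $j\le D$, use $k$ rounds of $f_t=a\varepsilon_t\chi_j$ with independent uniform signs $\varepsilon_t$. The players' expected payoff in this phase is zero. Let $W_j$ be the sum of the signs in block $j$, and put

$$H=\sum_j|W_j|\le\ell,\qquad M=\sum_jW_j\chi_j=\sum_\sigma\langle W,\sigma\rangle b_\sigma.$$

Khintchine's inequality gives $\mathbb EH\ge D\sqrt k/2$. Choose $\sigma$ with $\langle W,\sigma\rangle=-H$ and set $p=p_\sigma$. Then

$$M(x)+H\le32H\|x-p\|^2. \tag{7}$$

For $\|x-p\|\le1/4$, this follows from $1-(1-s)^2\le2s$. Elsewhere it follows from $M\le H$.

*Phase 2.* Use $f_t=\frac a\ell(32H\|x-p\|^2-H-M)$, which is nonnegative by (7). Phases 1 and 2 sum to $a(32H\|x-p\|^2-H)$.

*Phase 3.* Use $f_t=-\frac{32aH}\ell\|x-p\|^2$. The whole cycle sums to the constant $-aH$.

Before multiplication by $a$, each of these payoffs has absolute value, gradient norm and gradient Lipschitz constant at most 192. So they all lie in $\mathcal F$. They do not depend on the players' actions, so a bound in expectation over the signs holds for some fixed sequence.

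**The first bound.** Take $k=\lfloor T/(2D)\rfloor\ge T/(4D)$. Run Phases 1 and 2 once, and use zero payoffs afterwards. Then $\mathbb EP_T\ge0$, and the only equilibrium payoff is $-aH$. Hence

$$\mathbb E\,\mathfrak N(T)\ge\tfrac a4\sqrt{DT}. \tag{8}$$

If $D<m$, this is already at least $cT$. Assume from now on that $D=m$ and $B<\infty$.

**The second bound.** Let $k$ be the least positive multiple of 256 with $aD\sqrt k\ge48\cdot256B$. Then $1/\sqrt k\ge c\min\{1,m/B\}$. If $3\ell>T$, then $T/\sqrt k\le\sqrt{3DT}$, and (8) suffices. Otherwise, run $\lfloor T/(3\ell)\rfloor\ge T/(6\ell)$ independent cycles, followed by zero payoffs.

Consider a round of Phase 3 after which $i$ rounds of that phase remain. Then $S_t=\text{const}+\frac{32aHi}\ell\|x-p\|^2$, so (6) gives $\rho_t\ge i|f_t(z_t)|$. There are two cases.

- If $i\ge\ell/256$, then $|f_t(z_t)|\le256\rho_t/\ell$.
- Each of the other $\ell/256$ rounds has $|f_t(z_t)|\le128aH/\ell$, for a total of at most $aH/2$.

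The final game $S_T$ is the constant obtained by summing $-aH$ over the cycles. Therefore

$$\mathbb E\,\mathfrak N(T)\ge\frac T{6\ell}\cdot\frac{a\,\mathbb EH}2-\frac{256\,TB}\ell\ge\frac T\ell\Big(\frac{aD\sqrt k}{24}-256B\Big)\ge\frac{aT}{48\sqrt k}.$$

Taking the larger of this bound and (8) proves the theorem. ∎

### B.4 Proof of Corollary 1

For the lower bound, apply Theorem 3 to the player of larger dimension. If that is the maximizer, replace each $f_t(x)$ by $-f_t(y)$.

For the upper bound, note that $\mathfrak N(T)\le2T$ and $\rho_t\le T$ always hold. Theorem 2 with $\delta=1/T$ therefore gives

$$\mathbb E\rho_t\le C_1\sqrt{d'K},\qquad\mathbb E\,\mathfrak N(T)\le C_1T\sqrt{d'/K}$$

for a universal $C_1\ge1$. If $B\ge C_1d'$, take $K=\min\{T,B^2/(C_1^2d')\}$. Otherwise, play an exact local NE of $S_{t-1}$ in each round. This gives $\rho_t\le1\le B$ and $\mathfrak N(T)\le2T\le2C_1d'T/B$. ∎

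### B.5 Proof of Theorem 4

Let $\Phi(x)=\max_yS_t(x,y)$, with minimum value $v$ attained at $x^*$. By strong concavity, the best response $y^*(x)$ is unique and $1/\mu$-Lipschitz. By Danskin's theorem, $\nabla\Phi(x)=\nabla_xS_t(x,y^*(x))$, and this gradient is $2t/\mu$-Lipschitz (see Lin et al., 2020, Lemma 4.3). Define

$$q_+(x)=\tfrac t2\|x-x^*\|^2\ge0,\qquad q_-(x)=v-\Phi(x)\le0.$$

The function $\Phi+q_+$ is a maximum of convex functions, and $\Phi+q_-$ is constant. Both are therefore convex, and both have minimum $v$.

Continue the sequence with $T-t$ copies of $q_\pm/(T-t)$. Since $T-t\ge2t/\mu$, these payoffs lie in $\mathcal F$. They do not depend on $y$, so they are concave in $y$.

At any local NE of $S_T=S_t+q_\pm$, we have $y=y^*(x)$, and $x$ is stationary for $\Phi+q_\pm$. Its payoff is therefore $v$.

Under the first continuation $P_T\ge P_t$, so $\mathbb E(P_t-v)_+\le R$. Under the second $P_T\le P_t$, so $\mathbb E(v-P_t)_+\le R$. The law of $P_t$ is the same in both cases, and adding the two bounds completes the proof. ∎

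## C Proofs for Section 5

### C.1 Proof of Theorem 5

The case $\mathcal U=\{0\}$ is trivial. Suppose $\mathcal U$ is spanned by $\alpha$ with $\max_i|\alpha_i|=1$. Then the utilities in round $t$ are $\alpha f_t$ for some $f_t\in\mathcal F$. Merge the players with $\alpha_i>0$ into the maximizer and all others into the minimizer. Every local NE of the merged game is a first-order NE of the original game. Apply Theorem 2 with $K=T$ and $\delta=1/T$, and use $\|\alpha\|\le\sqrt N$.

Now suppose $\dim\mathcal U\ge2$. After relabeling the players, there are $\gamma>0$ and $\alpha,\beta\in\mathcal U\cap[-1,1]^N$ with $(\alpha_1,\alpha_2)=(0,\gamma)$ and $(\beta_1,\beta_2)=(\gamma,0)$. Let $s$ be the first coordinate of player 1's action, with range $[s_-,s_+]$.

For $T\ge2$, use utilities $s\alpha$ for $\lceil T/2\rceil$ rounds. Use $\pm s\beta$ in all remaining rounds, with a single uniformly random sign. At every first-order NE of the cumulative game, $s=s_\pm$, so player 2 receives $\gamma\lceil T/2\rceil s_\pm$. Her accumulated utility is fixed before the sign is revealed. The expected regret is therefore at least $\gamma T(s_+-s_-)/4$. ∎

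### C.2 Proof of Proposition 1

Use all $2^m$ bumps of Appendix B.3, and choose $\sigma$ uniformly. Let $\ell=\lfloor T/2\rfloor$. Use the payoff $-ab_\sigma$ for $\ell$ rounds. Then run Phase 2 with $M=-\ell b_\sigma$, $H=\ell$ and $p=p_\sigma$, for which (7) still holds. Use a zero payoff in any remaining round. The only equilibrium payoff of $S_T$ is $-a\ell$.

Fix the algorithm's randomness and simulate its first $\ell$ rounds with all queries answered by zero. It queries or plays at most $Q+T$ points, and at each of them at most one bump is nonzero. With probability at least $1/2$ over $\sigma$, both $b_\sigma$ and its gradient vanish at all these points.

In that case the real run agrees with the simulation, so $P_\ell=0$ and $P_T\ge0$. Thus $\mathbb E\,\mathfrak N(T)\ge a\ell/2$ on average over $\sigma$, and hence for some fixed $\sigma$. ∎
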